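# Stability of the Zap Q-Learning Flow From Its Normal Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Chen, Devraj, Bušić and Meyn states that the mean flow of Zap Q-learning has a solution from each initial condition and is stable, even with nonlinear function approximation. This paper gives a short proof based on the normal equation that defines the Zap velocity. There are two conclusions:

(i) Multiplying the normal equation by the velocity gives stability, and multiplying it by a velocity error gives existence. Two of the original hypotheses, global Lipschitz continuity and non-singularity at the root, are not needed.

(ii) The original statement refers to a differential inclusion without defining it, and is false if the Jacobian at a tie between actions is read as a single matrix. The theorem is proved here with the Jacobian ranging over all randomized greedy policies. Counterexamples show that the resulting changes to the statement are needed.

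**Keywords:** Reinforcement learning, Q-learning, Differential inclusions

## 1 Introduction

Q-learning with function approximation seeks a root of a mean field $\bar f:\mathbb R^d\to\mathbb R^d$, and may diverge. Zap Q-learning adds a matrix gain, chosen so that the parameter estimates follow the flow

$$\dot\vartheta=-[\varepsilon I+A(\vartheta)^\top A(\vartheta)]^{-1}A(\vartheta)^\top\bar f(\vartheta),\qquad \varepsilon>0. \tag{1}$$

Here $A(\theta)$ is the Jacobian of $\bar f$, computed with a fixed tie-breaking rule when several actions are greedy. It is discontinuous in general.

The main theorem of [3], Thm. 2.2 there, assumes that the approximate Q-function is $C^1$ and Lipschitz in $\theta$, and that $\|\bar f\|$ is coercive. It makes three assertions:

**C1.** Regarded as a differential inclusion, (1) has a solution from each initial condition.

**C2.** Every solution satisfies
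$$\lim_{t\to\infty}A(\vartheta(t))^\top\bar f(\vartheta(t))=0. \tag{2}$$

**C3.** The flow is globally asymptotically stable if $\bar f$ has a unique zero $\theta^*$, the matrix $A(\theta^*)$ is non-singular, and $A(\theta)^\top\bar f(\theta)\ne0$ for $\theta\ne\theta^*$.

The proof given here begins by removing the matrix inverse. With $y=\bar f(\vartheta)$, equation (1) is the *normal equation*

$$\varepsilon\dot\vartheta+A^\top(y+A\dot\vartheta)=0. \tag{3}$$

The matrix $A$ is ambiguous at a tie, but for almost every $t$ the vector $A\dot\vartheta$ is not: it equals $\dot y$ however the tie is resolved. Multiplying (3) by $\dot\vartheta^\top$ therefore gives

$$\frac{d}{dt}\tfrac12\|y\|^2=y^\top\dot y=-\varepsilon\|\dot\vartheta\|^2-\|\dot y\|^2, \tag{4}$$

in which the discontinuous matrix no longer appears.

The contributions of this paper are as follows:

(i) The theorem is derived from (3), (4) and one elementary lemma. The identity (4) replaces the matrix norm bounds, the Gronwall estimate and the linearization at $\theta^*$ used in [3, Appendices B and C]. This is why two hypotheses can be dropped. No mollifier, inverse reward function or preliminary theorem for smooth vector fields is required.

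(ii) The existence proof is complete. In [3, Lemma C.1] a limit is taken inside the discontinuous vector field without justification. Here that step follows from a second multiplication of (3), which shows that the velocities of the approximations converge.

(iii) It is shown that C1–C3 cannot hold word for word. The hypothesis of C3 must be imposed on every Jacobian available at a tie, and the limit in C2 must in general omit a set of times of finite measure.

**Literature review** The unregularized flow was analyzed by Smale [10] and brought to Q-learning in [6]. The regularization and its normal equation are those of Levenberg [7]. The state and the residual are treated as a pair in [1], for a related flow driven by a monotone operator.

The closest work is [3] and its later version [4], which also approaches existence through mollification. Three ideas are taken from [3]: the Lyapunov function $\frac12\|\bar f\|^2$, the plan of smoothing and extracting a subsequence, and the argument for the chain rule, which is given in full in Lemma A.1 (i). Chain rules of this kind are studied in general in [2]. The non-degeneracy condition is already imposed on a set of generalized Jacobians in [4, Assumption A2]. That paper also treats the stochastic recursion, which is outside the scope of the theorem considered here.

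The use of a chain rule to pass to the limit in a non-convex evolution equation is known from the work of Rossi and Savaré [9], which relies on minimizing movements and Young measures. Appendix A.2 is an elementary instance of this idea. The soft maximum used there is a standard device. Filippov solutions are surveyed in [5], and are contrasted in [8] with solutions that depend nonlinearly on a switching parameter, as they do here. No result from any of these papers is used in the proofs.

## 2 The Zap Flow With Nonlinear Function Approximation

### 2.1 The differential inclusion

The setting is that of [3]. The state space $\mathsf X$ and action space $\mathsf U$ are finite, $r$ is the reward function, and $\beta\in(0,1)$ is the discount factor. The state-action process $(X_n,U_n)$ is an irreducible Markov chain, and expectations are in steady state. The eligibility vectors are $\zeta_n=\zeta(X_n,U_n)\in\mathbb R^d$, with no restriction on sign.

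For a family $\{Q^\theta:\theta\in\mathbb R^d\}$ of functions on $\mathsf X\times\mathsf U$, write $\underline Q^\theta(x)=\max_uQ^\theta(x,u)$. The mean field is

$$\bar f(\theta)=\mathsf E\big[\big(r(X_n,U_n)+\beta\underline Q^\theta(X_{n+1})-Q^\theta(X_n,U_n)\big)\zeta_n\big]=h(\theta)+\sum_xc_x\,\underline Q^\theta(x), \tag{5}$$

where $h(\theta)=\mathsf E[(r-Q^\theta)(X_n,U_n)\zeta_n]$ and $c_x=\beta\,\mathsf E[\zeta_n\mathbb I\{X_{n+1}=x\}]$.

A randomized policy $\phi$ is called *$\theta$-greedy* if each $\phi(\cdot\mid x)$ is supported on the maximizers of $Q^\theta(x,\cdot)$. With gradients written as row vectors, define

$$A(\theta,\phi)=\partial h(\theta)+\sum_{x,u}\phi(u\mid x)\,c_x\,\partial_\theta Q^\theta(x,u),\qquad \mathcal A(\theta)=\{A(\theta,\phi):\phi\text{ is $\theta$-greedy}\}. \tag{6}$$

The matrix $A(\theta)$ in (1) is the element of $\mathcal A(\theta)$ given by the first greedy policy in a fixed list of the deterministic policies.

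A *solution of the Zap inclusion* is a locally absolutely continuous path $\vartheta$ such that, for almost every $t$,

$$\dot\vartheta(t)=-[\varepsilon I+A_t^\top A_t]^{-1}A_t^\top\bar f(\vartheta(t))\quad\text{for some }A_t\in\mathcal A(\vartheta(t)). \tag{7}$$

This includes every solution of (1) in the integral sense of [3, eq. (40)], with $A_t=A(\vartheta(t))$. The equilibria of (7) form the set

$$S=\{\theta:A^\top\bar f(\theta)=0\text{ for some }A\in\mathcal A(\theta)\}.$$

### 2.2 Existence and stability

The following is Assumption Q1 of [3] without its Lipschitz condition.

**Assumption Q:** Each $Q^\theta(x,u)$ is $C^1$ in $\theta$, and the sublevel sets of $\|\bar f\|$ are compact.

**Theorem 2.1.** *Under Assumption Q, the following hold for each $\varepsilon>0$.*

*(i) The inclusion (7) has a solution on $[0,\infty)$ from each initial condition.*

*(ii) Every solution on $[0,\infty)$ is bounded, its limit points lie in $S$, and*
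$$A_t^\top\bar f(\vartheta(t))\to0$$
*as $t\to\infty$ outside a set of finite Lebesgue measure. The unrestricted limit (2) holds if, at each limit point $\theta$, either $\bar f(\theta)=0$ or $\mathcal A(\theta)$ is a singleton.*

*(iii) Suppose that $\bar f$ has a unique zero $\theta^*$. Then $\theta^*$ is globally asymptotically stable for (7) if and only if $A^\top\bar f(\theta)\ne0$ for all $\theta\ne\theta^*$ and $A\in\mathcal A(\theta)$. In this case every solution satisfies $\|\bar f(\vartheta(t))\|\downarrow0$ and (2).*

The proof is given in Appendix A. Parts (ii) and (iii) are read off from (4). For (i), the maximum in (5) is replaced by a soft maximum, and (3) is multiplied by the difference between the approximate and limiting velocities.

**Implications of Thm. 2.1 for C1–C3:** Part (i) is C1. Part (iii) is C3 with the Jacobian understood as set-valued, without the non-singularity hypothesis, and with a converse. Part (ii) is C2, with a qualification that matters only when a solution accumulates at a tie that is not a root.

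### 2.3 Why the statement takes this form

The next result rules out the more literal readings of C1–C3. It plays no part in the proof of Thm. 2.1, and is proved in Appendix B.

**Proposition 2.2.** *Fix $\varepsilon>0$ and $\beta\in(0,1)$. Each of the following occurs in a model that satisfies Assumption Q, with $Q^\theta$ globally Lipschitz in $\theta$ and $\zeta\ge0$.*

*(a) No path of any kind satisfies (2), and from one initial condition (1) has no solution in the integral sense.*

*(b) The hypotheses of C3 hold for the single matrix $A(\theta)$, yet a classical solution of (1) that never meets a tie fails to converge to $\theta^*$.*

*(c) Equation (1) has a constant Filippov solution lying outside $S$.*

*(d) Equation (1) has a solution on $[0,\infty)$ in the integral sense for which, on arbitrarily late time intervals, $\mathcal A(\vartheta(t))$ is a singleton and $\|A(\vartheta(t))^\top\bar f(\vartheta(t))\|\ge\frac12$.*

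By (a), C1 and the literal C2 are incompatible under every notion of solution. By (b), the literal C3 is false as well. Part (c) shows that one cannot take Filippov's convex hull of the velocities in place of the convex hull of the Jacobians. It also shows that the right side of (7) need not be convex, so the usual existence theorem for convex-valued inclusions does not give Thm. 2.1 (i). By (d), the exceptional set in Thm. 2.1 (ii) cannot be removed, whichever Jacobian is used in (2).

# Appendix

## A Proof of Thm. 2.1

For $k\ge1$, define $\bar f_k$ by replacing $\underline Q^\theta(x)$ in (5) with $k^{-1}\log\sum_u\exp(kQ^\theta(x,u))$. The two quantities differ by at most $k^{-1}\log|\mathsf U|$, so $\bar f_k\to\bar f$ uniformly. The function $\bar f_k$ is $C^1$, and $\partial\bar f_k(\theta)=A(\theta,\phi)$ for the softmax policy $\phi(u\mid x)\propto\exp(kQ^\theta(x,u))$.

**Lemma A.1.**

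*(i) If $\vartheta$ is locally absolutely continuous, then so is $y=\bar f(\vartheta)$. For almost every $t$, we have $\dot y(t)=A\dot\vartheta(t)$ for all $A\in\mathcal A(\vartheta(t))$.*

*(ii) Suppose that $\theta_k\to\theta$, and that $A_k\in\mathcal A(\theta_k)$ or $A_k=\partial\bar f_k(\theta_k)$. Then $\{A_k\}$ is bounded, and its limit points lie in $\mathcal A(\theta)$.*

*Proof.* (i) The functions $h$ and $\underline Q^\theta(x)$ are locally Lipschitz in $\theta$, so their compositions with $\vartheta$ are locally absolutely continuous. Fix an interior time at which these compositions and $\vartheta$ are differentiable. If $u$ is a maximizer for $x$ at that time, then the non-negative function $t\mapsto\underline Q^{\vartheta(t)}(x)-Q^{\vartheta(t)}(x,u)$ vanishes there, and hence so does its derivative. Average over $u$ using any greedy policy, and substitute into (5).

(ii) Write $A_k=A(\theta_k,\phi_k)$ with $\phi_k$ greedy or softmax. If $u$ does not maximize $Q^\theta(x,\cdot)$, then $\phi_k(u\mid x)\le e^{-k\delta}$ for some $\delta>0$ and all large $k$. Every limit point of $\{\phi_k\}$ is thus $\theta$-greedy. The claim follows because the set of policies is compact and $A(\cdot,\cdot)$ is continuous. $\square$

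### A.1 Stability

Let $\vartheta$ solve (7), and put $y=\bar f(\vartheta)$. Then (3) holds with $A=A_t$, and Lemma A.1 (i) gives (4) almost everywhere. In particular, $\|y\|$ is non-increasing. The Cauchy–Schwarz inequality applied to (4) gives first $\|\dot y\|\le\|y\|$, and then

$$\varepsilon\|\dot\vartheta\|^2+\|\dot y\|^2\le\|y(0)\|^2. \tag{8}$$

*Proof of (ii).* The path is bounded by Assumption Q and Lipschitz by (8). The matrices $A_t$ are therefore bounded, and (3) gives $\|A_t^\top y\|\le C\|\dot\vartheta\|$ for a constant $C$.

By (4), $\|\dot\vartheta\|^2$ is integrable on $[0,\infty)$. Choose $T_j$ with $\int_{T_j}^\infty\|\dot\vartheta\|^2dt\le j^{-4}$. Let $E$ be the union of the sets $\{t\ge T_j:\|\dot\vartheta(t)\|>1/j\}$ and the null set on which (7) fails. Its measure is at most $\sum_j j^{-2}$, and $A_t^\top y(t)\to0$ as $t\to\infty$ outside $E$.

Suppose that $t_k\to\infty$ and $\vartheta(t_k)\to\theta$. Since $E$ has finite measure, there are $s_k\notin E$ with $s_k-t_k\to0$, and then $\vartheta(s_k)\to\theta$. By Lemma A.1 (ii), $\{A_{s_k}\}$ has a limit point $A\in\mathcal A(\theta)$. It satisfies $A^\top\bar f(\theta)=0$, so $\theta\in S$.

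If $\bar f(\theta)=0$ or $\mathcal A(\theta)$ is a singleton, the same lemma now gives $A(\vartheta(t_k))^\top y(t_k)\to0$. As the path is bounded, (2) holds when this is so at every limit point. $\square$

*Proof of (iii).* The stated condition says that $S=\{\theta^*\}$. It is necessary because each point of $S$ is a constant solution. When it holds, (ii) gives $\vartheta(t)\to\theta^*$, and hence $\|y(t)\|\downarrow0$ and (2).

For Lyapunov stability, fix $\delta>0$. The number $m=\inf\{\|\bar f(\theta)\|:\|\theta-\theta^*\|\ge\delta\}$ is positive by Assumption Q and uniqueness of the zero. The set $\{\|\bar f\|<m\}$ is a neighborhood of $\theta^*$ inside the ball of radius $\delta$, and by (4) no solution leaves it. $\square$

### A.2 Existence

*Proof of (i).* It suffices to construct a solution on $[0,1]$ from an arbitrary point $\theta_0$, since such solutions can be concatenated.

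By Peano's theorem, an ODE with a continuous vector field on $\mathbb R^d$ has a solution from $\theta_0$, which continues for as long as it remains bounded. Let $\vartheta_k$ be such a solution of (1) with $\bar f_k$ and $\partial\bar f_k$ in place of $\bar f$ and $A$. Writing $y_k=\bar f_k(\vartheta_k)$ and $A_k=\partial\bar f_k(\vartheta_k)$, we have

$$\varepsilon\dot\vartheta_k+A_k^\top(y_k+A_k\dot\vartheta_k)=0,\qquad \dot y_k=A_k\dot\vartheta_k. \tag{9}$$

Hence (4) and (8) hold for $(\vartheta_k,y_k)$. These paths therefore exist on $[0,1]$, with derivatives bounded uniformly in $k$.

By the Arzelà–Ascoli theorem, a subsequence of $\{\vartheta_k\}$ converges uniformly to a Lipschitz path $\vartheta$, and along it $y_k\to y=\bar f(\vartheta)$ uniformly. The derivatives are bounded and their integrals over intervals converge, so $\dot\vartheta_k\to\dot\vartheta$ and $\dot y_k\to\dot y$ weakly in $L^2[0,1]$. The two parts of Lemma A.1 give $A_k\dot\vartheta\to\dot y$ almost everywhere, and hence in $L^2$ by bounded convergence.

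Put $e_k=\dot\vartheta_k-\dot\vartheta$. Then both $e_k$ and $A_ke_k=\dot y_k-A_k\dot\vartheta$ tend weakly to zero. Multiplying the first equation in (9) by $e_k^\top$ gives

$$\varepsilon\|e_k\|^2+\|A_ke_k\|^2=-\varepsilon\,\dot\vartheta^\top e_k-(y_k+A_k\dot\vartheta)^\top A_ke_k. \tag{10}$$

Each term on the right pairs a strongly convergent sequence with a weakly null one, so its integral tends to zero. Thus $e_k\to0$ in $L^2$, and almost everywhere along a further subsequence.

Fix $t$ with $e_k(t)\to0$. By Lemma A.1 (ii), $\{A_k(t)\}$ has a limit point $A_t\in\mathcal A(\vartheta(t))$ along this subsequence. Passing to the limit in (9) gives (3) with $A=A_t$, which is (7). $\square$

## B Proof of Prop. 2.2

Any map with components $\bar f_i=\max(g_{i,1},g_{i,2})$, where the $g_{i,u}$ are $C^1$ and Lipschitz, is the mean field of a model with $\zeta\ge0$. To see this, let the state cycle deterministically through $1,\dots,2d$, let the actions be i.i.d. and uniform on $\{1,2\}$, and take $r=0$.

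- At state $2i-1$, set $Q^\theta=0$, and let $\zeta$ be $2d$ times the $i$th unit vector.
- At state $2i$, set $Q^\theta(2i,u)=g_{i,u}(\theta)/\beta$ and $\zeta=0$.

Then (5) is the desired map. If the policies are listed lexicographically, $A(\theta)$ resolves each tie in favor of the first argument of the maximum. It remains to exhibit four coercive maps of this form.

**(a)** Take $\bar f(\theta)=\max(1+\theta,1-\theta)$ on $\mathbb R$. Then $|A(\theta)\bar f(\theta)|\ge1$ everywhere, so (2) is impossible. By (4), a solution of (1) from $0$ would have to remain at $0$, where the right side of (1) is non-zero.

**(b)** Take $\bar f(\theta)=\max(-1-\theta,-\sqrt{1+\theta^2})$. The only zero is $\theta^*=-1$, with $A(\theta^*)=-1$, and the only tie is at $0$. The product $A(\theta)\bar f(\theta)$ equals $1+\theta$ for $\theta\le0$ and $\theta$ for $\theta>0$, so it vanishes only at $\theta^*$. On $(0,\infty)$, equation (1) is smooth and gives $-\vartheta/\varepsilon\le\dot\vartheta<0$. The solution from $1$ therefore stays positive for all time.

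**(c)** Take $\bar f(p,q)=(1+p+|q|,\ 1+\varepsilon+|q|)^\top$. On the half-planes $\pm q>0$ the Jacobian is

$$A_\pm=\begin{pmatrix}1&\pm1\\0&\pm1\end{pmatrix}.$$

The vectors $v_\pm=(0,\mp1)^\top$ satisfy $\varepsilon v_\pm+A_\pm^\top(\bar f(0)+A_\pm v_\pm)=0$, so they are the two one-sided limits of the vector field at the origin. Their average is zero, which makes $\vartheta\equiv0$ a Filippov solution. However, the first entry of $A^\top\bar f(0)$ equals $1$ for every $A\in\mathcal A(0)$.

**(d)** Let $a$ and $b$ be compactly supported $C^1$ functions such that

$$a(p)=-p^4\max(0,\cos(1/p))^2,\qquad b(p)=4p^4\sin(1/p),\qquad 0<|p|\le1.$$

Their derivatives are $O(p^2)$. Let $\psi\ge0$ be a smooth, Lipschitz, coercive function on $\mathbb R^2$ that vanishes on the unit disc, and take

$$\bar f(p,q,z)=\big(p,\ \ 1+\psi(q,z)+\max(q,a(p)),\ \ -1+\max(q,b(p))\big)^\top.$$

Near the origin each row of $A(\theta)$ has at most one non-zero entry, so $A^\top A$ is diagonal. Equation (1) becomes $\dot z=0$, $\dot p=-p/(1+\varepsilon)+O(p^2)$, and

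$$\dot q=\begin{cases}-(1+q)/(1+\varepsilon),&a\le q<b,\\ 0,&q<\min(a,b),\\ (1-q)/(1+\varepsilon),&b\le q<a,\\ -2q/(2+\varepsilon),&q\ge\max(a,b).\end{cases}$$

Start from $q=z=0$ and $1/p=2\pi n$, with $n$ large. As the phase $\sigma=1/p-2\pi n$ increases from $0$ to $2\pi$, a solution passes through the four cases in order:

1. For $0<\sigma<\pi/2$ we have $a<0<b$, and $a$ increases strictly to $0$. So $q$ falls until it meets $a$, at a level $q_1\in[-(2\pi n)^{-4},0)$.
2. Since $a=0$ for $\pi/2\le\sigma\le3\pi/2$, the coordinate $q$ rests at $q_1$ until $b$ falls to that level. For large $n$ this happens at some $\sigma\in(\pi,7\pi/6)$.
3. Next, $q$ rises at speed at least $1/(1+\varepsilon)$, staying above $b$ because $\frac{d}{dt}b(p)=O(p^3)$. It reaches $0$ in time $O(n^{-4})$. During this time $\sigma$ grows by $O(n^{-3})$, so $a$ is still zero.
4. Finally, $q=0\ge\max(a,b)$ until $\sigma=2\pi$.

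The cycle then repeats with $n+1$ in place of $n$. Since $p$ decays at most exponentially, this defines a solution on $[0,\infty)$. In the interior of stage 1 of every cycle we have $a<q<b$. There $\mathcal A(\vartheta(t))$ is a singleton, and the second entry of $A(\vartheta(t))^\top\bar f(\vartheta(t))$ is $1+q\ge\frac12$. $\square$
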